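# The Smoothness Limits of Universal Formulas for Safe Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A universal formula is a smooth map that sends the coefficients of $N$ strictly feasible affine inequalities in $m$ inputs to a solution. We study how small its derivatives can be in the worst case. Perturbations are measured by the largest change in any one constraint, and $\rho>0$ is the best constraint margin available with an input in the unit ball. Let $N\ge2$. Up to constants, the best possible bound on the first derivative is $\sqrt{\min\{m,\log N\}}/\rho$. If $N\ge m^2$, the best bound on the second derivative is $\sqrt m\,\log N/\rho^2$, and we find the corresponding law for every order, with constants that depend only on the order. If $N<m^2$, the best bound of order $r$ is $\min\{m,N\}^{(r-1)/2}/\rho^r$, up to a power of $\log N$. One weighted centroid satisfies all our upper bounds simultaneously. It extends to smooth convex constraints whose state derivatives are Lipschitz in the input. For large $N$, the lower bounds hold even with known, constant constraint normals, and they apply to any sufficiently differentiable controller or neural network.

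**Keywords:** universal formula, control Lyapunov function, control barrier function, smooth selection

## 1. Introduction

For a control-affine system, stability, safety and actuator limits can be expressed through inequalities that are affine in the input. A universal formula turns their coefficients into an admissible input, with no other knowledge of the system. The formula should be smooth because the controller gets differentiated. Its first derivative determines actuator rates, and its higher derivatives enter backstepping designs. These uses depend on the size of the derivatives, about which membership in $\mathcal C^\infty$ says nothing. This paper determines how that size must grow with the numbers of inputs and constraints.

### 1.1 Literature Review

Sontag's formula [1] makes Artstein's theorem [2] constructive for one control Lyapunov function (CLF) inequality. When control barrier function (CBF) inequalities are added, the usual design solves a quadratic program (QP) [3], whose solution need not be locally Lipschitz [4]. Safe backstepping [5] is one motivation for smooth alternatives. Ong and Cortés [6] use Gaussian-weighted centroids for two constraints. Ong, Cohen, Ames and Cortés [7] extend this method to other weights, to linearly independent normals and to mirrored pairs.

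Our starting point is the work of Mestres, Cortés and Sontag [8]. They obtain a smooth formula for any number of constraints by minimizing a sum of inverse barriers, and approximate it by a neural network (NN). They also point out a tension between smoothness and hard constraints in NNs; see [9, 10] for architectures that enforce such constraints. To our knowledge, this literature does not determine the best possible derivative bounds.

Three classical results are close to ours. The Steiner point selects a point from a convex body in $\mathbb R^m$ with Hausdorff–Lipschitz constant of order $\sqrt m$, and this order is optimal [11]. Bentkus [12] smooths the maximum norm on $\mathbb R^N$ with $r$-th derivatives of order $(\log N)^{r-1}$; our single-input case is essentially this phenomenon. Wells [13] and Nemirovskii and Semenov [14] found obstructions to uniform second-order smoothing in Hilbert space, whose coordinatewise mechanism we adapt in Proposition 4.2.

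We also borrow ideas from optimization: smoothing a maximum at logarithmic cost [15], Gibbs measures with temperature inversely proportional to the dimension [16], and bounding derivatives by moments of log-concave measures [17].

### Statement of Contributions

Our first contribution is a universal formula for arbitrary $m$ and $N$, with bounds on all its derivatives at data that are strictly feasible within the unit ball. It is a weighted centroid, as in [6, 7], whose weight is built from an inverse barrier, as in [8]. The Brascamp–Lieb inequality makes the bounds independent of the size and conditioning of the constraint normals.

Our second contribution is a set of lower bounds for all formulas. They match the upper bounds up to constants for the first derivative, and for every order when $N\ge m^2$. Otherwise they match up to logarithmic factors. The first derivative can be kept at order $\sqrt{\log N}$ in any dimension, whereas every higher derivative must grow polynomially in $\min\{m,N\}$. Finally, we transfer both kinds of bounds to smooth NNs on compact sets of data.

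### Notation

We write $[N]=\{1,\dots,N\}$. The Euclidean norm is $\|\cdot\|$, and derivatives carry the multilinear operator norm. The relation $\lesssim$ hides a positive constant that depends only on the orders of the derivatives and moments involved.

The joint cumulant $\operatorname{cum}(Y_1,\dots,Y_b)$ is a fixed linear combination of products of moments, with each $Y_i$ appearing once in each product. It is the mean when $b=1$. For $b\ge2$ it is unchanged by adding constants to its arguments, so Hölder's inequality gives

$$|\operatorname{cum}(Y_1,\dots,Y_b)|\lesssim\prod_{i=1}^b\|Y_i-\mathbb EY_i\|_{L^b}.\tag{1}$$

## 2. Problem Statement

Consider the system $\dot x=f(x)+g(x)u$, with $x\in\mathbb R^n$ and $u\in\mathbb R^m$, subject to $a_i(x)+b_i(x)^\top u<0$ for $i\in[N]$. Collect the values of the coefficients in $p=(A_1,\dots,A_N,B_1,\dots,B_N)$. Define the slacks and the feasible set by

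$$s_i(p,u)=-(A_i+B_i^\top u),\qquad \mathcal K_p=\{u: s_i(p,u)>0\ \ \forall i\in[N]\},$$

and let $\mathcal P=\{p:\mathcal K_p\neq\emptyset\}$. A *universal formula* is a $\mathcal C^\infty$ map $k:\mathcal P\to\mathbb R^m$ with $k(p)\in\mathcal K_p$. We use the norm and the margin

$$|p|=\max_{i}\big(|A_i|+\|B_i\|\big),\qquad \rho(p)=\max_{\|u\|\le1}\min_i s_i(p,u).$$

The unit ball fixes the units of the input. A formula is not required to take values in it.

**Example 2.1** *(Input rates):* Along a trajectory, $u=k(p)$ satisfies $\dot u=Dk[\dot p]$ and $\ddot u=D^2k[\dot p,\dot p]+Dk[\ddot p]$. If each CLF or CBF constraint changes at rate at most one, then $|\dot p|\le1$, however many constraints there are. •

Multiplying $p$ by a positive constant does not change $\mathcal K_p$. The corresponding scale-free measure of the $r$-th derivative is

$$S_r(k)=\sup_{\rho(p)>0}\rho(p)^r\,\|D^rk(p)\|.$$

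**Problem 1.** Determine $S_r^*(m,N)$, the infimum of $S_r(k)$ over all universal formulas, and construct a formula that achieves it up to a constant.

To state our answer, set

$$d=\min\{m,N\},\qquad \ell=1+\log N,\qquad \lambda=1+\log(N/d),$$

$$G_r(d,\ell)=\begin{cases}d^{1/2}\,\ell^{\,r-1},& d\le \ell,\\ d^{(r-1)/2}\,\ell^{\,r/2},& d\ge\ell.\end{cases}$$

**Theorem 2.2** *(Smoothness limits):* For all $m,N\ge1$ there is a universal formula $k^\circ$ such that, for every $r\ge1$,

$$G_r(d,\lambda)\lesssim S_r^*(m,N)\le S_r(k^\circ)\lesssim G_r(d,\ell).$$

If $r=1$ or $N\ge m^2$, then also $S_r^*(m,N)\gtrsim G_r(d,\ell)$. The constants depend only on $r$.

Note that $G_1(d,\ell)=\sqrt{\min\{m,\ell\}}$ and $G_2(d,\ell)=\sqrt d\,\ell$. If $N<m^2$, then $\ell\le2\sqrt N\le2d$, and the theorem gives

$$d^{(r-1)/2}\lesssim S_r^*\lesssim d^{(r-1)/2}\ell^{r/2}.$$

## 3. A Universal Formula with Small Derivatives

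For $s\in(0,\infty)^N$ and $u\in\mathcal K_p$, define

$$Q(s)=\Big(\sum_{i=1}^N s_i^{-\ell}\Big)^{1/\ell},\qquad J_p(u)=Q(s(p,u)).$$

Since $N^{1/\ell}\le e$, we have

$$\frac1{\min_i s_i}\le Q(s)\le \frac e{\min_i s_i}.\tag{2}$$

For $\beta>0$, let $\mu_{p,\beta}$ be the probability measure on $\mathcal K_p$ with density proportional to $e^{-\Phi}$, where

$$\Phi(u)=d\,\big(\beta J_p(u)+\tfrac12\|u\|^2\big).$$

Our formula is its centroid, with $\beta$ tuned to the data:

$$k^\circ(p)=\mathbb E_{p,\beta(p)}[u],\qquad\text{where } \beta(p)\text{ solves }\ \Theta(p,\beta):=\mathbb E_{p,\beta}[\beta J_p]=1.\tag{3}$$

We first bound the derivatives of $Q$.

**Lemma 3.1** *(Barrier estimates):* Let $j\ge1$, let $v,h_1,\dots,h_j\in\mathbb R^N$, and put $H=\prod_{a=1}^j\big(Q(s)\|h_a\|_\infty\big)$. At the point $s$,

1. $2(DQ[v])^2\le Q\,D^2Q[v,v]$;
2. $|D^jQ[h_1,\dots,h_j]|\lesssim \ell^{j-1}HQ$;
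3. $|D^{j+1}Q[h_1,\dots,h_j,v]|\lesssim \ell^{j-1/2}H\,(Q\,D^2Q[v,v])^{1/2}$.

In particular, $Q$ is convex and $1/Q$ is concave.

*Proof.* Let $\pi_i=(s_iQ)^{-\ell}$, which is a probability vector. Write $\tilde v_i=v_i/s_i$, and similarly for $h_a$. By (2), $\|\tilde h_a\|_\infty\le Q\|h_a\|_\infty$. Direct differentiation gives

$$DQ[v]=-Q\,\mathbb E_\pi\tilde v,\qquad D^2Q[v,v]=Q\big((\ell+1)\operatorname{Var}_\pi\tilde v+2(\mathbb E_\pi\tilde v)^2\big).\tag{4}$$

This proves item 1 and the last assertion.

Next, $Q(s)=\exp M(\log s)$, where $M(y)=\ell^{-1}\log\sum_ie^{-\ell y_i}$, and

$$D^aM[g_1,\dots,g_a]=(-1)^a\ell^{a-1}\operatorname{cum}_\pi(g_1,\dots,g_a).$$

By the chain rule, $D^jQ[h_1,\dots,h_j]/Q$ is a fixed linear combination of products of these expressions. Each $g$ is a componentwise product of some of the $\tilde h_a$, and each $\tilde h_a$ occurs once per term. The total power of $\ell$ is at most $j-1$. It equals $j-1$ only for the single cumulant of $\tilde h_1,\dots,\tilde h_j$. This gives item 2.

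Apply the same expansion to $h_1,\dots,h_j,v$. In the term with $\ell^j$ we may center $\tilde v$, so that term is $\lesssim\ell^jH(\operatorname{Var}_\pi\tilde v)^{1/2}$. Every other term is $\lesssim\ell^{j-1}H\,\mathbb E_\pi|\tilde v|$. By (4), both $\ell\operatorname{Var}_\pi\tilde v$ and $\mathbb E_\pi\tilde v^2$ are at most $D^2Q[v,v]/Q$. Item 3 follows. ∎

We use the Brascamp–Lieb inequality [18, 19]. Suppose a probability measure on an open convex set has density proportional to $e^{-\Phi}$, with $\Phi\in\mathcal C^2$ and $\nabla^2\Phi\succ0$. Then every locally Lipschitz $X\in L^2$ satisfies

$$\operatorname{Var}X\le\mathbb E\,|\nabla X|_*^2,\qquad |\xi|_*^2:=\xi^\top(\nabla^2\Phi)^{-1}\xi.\tag{5}$$

If $X$ has finite moments and $q\ge2$ is a power of two, it follows that

$$\|X-\mathbb EX\|_{L^q}\le q\,\big\||\nabla X|_*\big\|_{L^q}.\tag{6}$$

Indeed, put $Y=X-\mathbb EX$ and apply (5) to $Y^{q/2}$. For $q\ge4$, Hölder's inequality gives $\|Y\|_{L^q}^2\le\|Y\|_{L^{q/2}}^2+\frac{q^2}4\||\nabla X|_*\|_{L^q}^2$, and (6) follows by induction.

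For our measure, any $w\in\mathbb R^m$ and $v=D_us\,w$ satisfy

$$w^\top\nabla^2\Phi\,w= d\,\big(\beta D^2Q[v,v]+\|w\|^2\big).\tag{7}$$

Together with Lemma 3.1(1), this gives

$$|\xi|_*^2\le\frac{\|\xi\|^2}d,\qquad |\nabla(\beta J_p)|_*^2\le\frac{\beta J_p}{2d}.\tag{8}$$

**Proposition 3.2** *(Smoothness and feasibility):* Equation (3) defines a universal formula, with $\beta(cp)=c\beta(p)$ and $k^\circ(cp)=k^\circ(p)$ for $c>0$. If $k_{\rm QP}(p)$ is the minimum-norm point of the closure of $\mathcal K_p$, then $\|k^\circ(p)-k_{\rm QP}(p)\|\le\sqrt2$. If $\rho(p)>0$, then

$$\|k^\circ(p)\|\le2,\qquad \min_is_i(p,k^\circ(p))\ge\beta(p)\ge\rho(p)/7.$$

*Proof.* Consider $Q(s)^ae^{-d\beta Q(s)}$ for an integer $a\ge0$. By Lemma 3.1(2), each derivative in $(s,\beta)$ is bounded by a polynomial in $Q$ times $e^{-d\beta Q}$, locally uniformly in $\beta$. By (2), it vanishes to infinite order at the boundary of the orthant. Extension by zero therefore gives a smooth function whose derivatives are bounded in $s$. The Gaussian factor then justifies differentiation under the integral. Thus $\Theta$ and the centroid are smooth on $\mathcal P\times(0,\infty)$.

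By (5) and (8),

$$\beta\,\partial_\beta\Theta=\Theta-d\operatorname{Var}(\beta J_p)\ge\Theta/2.\tag{9}$$

Hence $\Theta$ increases from $0$ to $\infty$ with $\beta$. So $\beta(p)$ exists, is unique, and is smooth by the implicit function theorem. The scaling identities follow from $J_{cp}=J_p/c$.

Write $k=k^\circ(p)$ and $V=\beta(p)J_p$. Each slack has positive mean, so $k\in\mathcal K_p$. Jensen's inequality gives $V(k)\le1$, so every slack at $k$ is at least $\beta(p)$.

Fix $\bar u\in\mathcal K_p$, and let $P$ be the orthogonal projection onto the span of the $B_i$. Then $P\nabla V=\nabla V$. Also $Pk=k$, because the component of $u$ in $\ker P$ is a centered Gaussian. Integration by parts gives

$$\mathbb E\big[\nabla\Phi^\top P(u-\bar u)\big]=\operatorname{rank}P\le d.$$

Concavity of $1/V$ gives $\nabla V(u)^\top(u-\bar u)\ge V(u)^2/V(\bar u)-V(u)$. Since $\mathbb EV=1$, $\mathbb EV^2\ge1$ and $\mathbb E\|Pu\|^2\ge\|k\|^2$, we obtain

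$$\frac1{V(\bar u)}+k^\top(k-\bar u)\le2.\tag{10}$$

Let $\bar u\to k_{\rm QP}$ and use $k_{\rm QP}^\top(k-k_{\rm QP})\ge0$. This yields $\|k-k_{\rm QP}\|^2\le2$.

If $\rho(p)>0$, choose $\bar u$ attaining $\rho(p)$. Then (2) and (10) give $\rho/(e\beta)+\|k\|^2-\|k\|\le2$. Therefore $\|k\|\le2$ and $\rho/\beta\le9e/4<7$. ∎

The derivatives of a centroid are cumulants, so we next bound fluctuations. Put

$$\gamma=\sqrt{\min\{d,\ell\}},\qquad \Lambda=\sqrt{\ell\max\{d,\ell\}}.$$

These satisfy

$$G_r(d,\ell)=\gamma\Lambda^{r-1},\qquad 1\le\gamma\le\ell\le\Lambda,\qquad \gamma\sqrt d\le\Lambda.\tag{11}$$

Parametrize $\beta=e^{\gamma\tau}$, and write $V_\theta=e^{\gamma\tau}J_p$ for $\theta=(p,\tau)$. We give $\theta$ the norm $\max\{|p|,|\tau|\}$.

**Lemma 3.3** *(Fluctuations):* Suppose $\rho(p)>0$ and $\beta(p)=1$. Under $\mu_{p,1}$, for every finite $q\ge1$ and every unit vector $w$,

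$$\|J_p-1\|_{L^q}\lesssim d^{-1/2},\qquad \|w^\top(u-k^\circ(p))\|_{L^q}\lesssim d^{-1/2}.\tag{12}$$

If $X$ is a derivative of $V_\theta$ of order $j\ge1$ at $\theta=(p,0)$, in directions of norm at most one, then

$$\|X\|_{L^q}\lesssim\gamma\ell^{j-1},\qquad \|X-\mathbb EX\|_{L^q}\lesssim\gamma\ell^{j-1}d^{-1/2}.\tag{13}$$

*Proof.* Let $Z(\beta)=\int e^{-\Phi}$. For $\beta\le1$ we have $-\beta Z'/Z=d\,\Theta\le d$. Hence

$$\mathbb Ee^{dJ_p/2}=Z(1/2)/Z(1)\le2^d.$$

Jensen's inequality gives $\mathbb Ee^{J_p/2}\le2$, so $\|J_p\|_{L^q}\lesssim1$. Now (12) follows from (6) and (8).

A direction $\dot p$ with $|\dot p|\le1$ changes the slack vector by $h(u)=s(\dot p,u)$. Its components are $1$-Lipschitz and have size at most one at the origin. Let $P'$ project onto the span of their gradients, so that $\operatorname{rank}P'\le d$. Then $\|h(u)\|_\infty\le1+\|P'u\|$.

By (5) and (8), the covariance of $u$ is at most $I/d$. Thus $\mathbb E\|P'u\|^2\le\|k^\circ(p)\|^2+1\le5$. Applying (6) to $\|P'u\|$ shows that every moment of $\|h(u)\|_\infty$ is $\lesssim1$.

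By the product rule, $X$ is a combination, with bounded coefficients, of terms $\gamma^{j-a}X_a$ with $0\le a\le j$. Here $X_0=J_p$ and

$$X_a(u)=D^aQ(s(p,u))[h_1(u),\dots,h_a(u)].\tag{14}$$

The term with $a=0$ satisfies (13) by (11) and (12). For $a\ge1$ and $v=D_us\,w$,

$$\nabla X_a^\top w=D^{a+1}Q[h_1,\dots,h_a,v]+\sum_{c=1}^aD^aQ[h_1,\dots,Dh_c\,w,\dots,h_a].$$

Lemma 3.1, equation (7) and $\|Dh_c\,w\|_\infty\le\|w\|$ give

$$|X_a|\le R\,\ell^{a-1},\qquad |\nabla X_a|_*\le R\,\ell^{a-1}\sqrt{\ell/d}.$$

Here $R$ is a fixed polynomial in $J_p$ and the $\|h_c\|_\infty$, so $\|R\|_{L^q}\lesssim1$. Use the first bound directly and the second through (6). We get $\|X_a\|_{L^q}\lesssim\ell^{a-1}$ and

$$\|X_a-\mathbb EX_a\|_{L^q}\lesssim\ell^{a-1}\min\{1,\sqrt{\ell/d}\}=\ell^{a-1}\gamma d^{-1/2}.$$

Multiplying by $\gamma^{j-a}\le\ell^{j-a}$ proves (13). ∎

**Theorem 3.4** *(Derivative bounds):* For every $r\ge1$, $S_r(k^\circ)\lesssim G_r(d,\ell)$.

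*Proof.* Fix $p$ with $\rho(p)>0$. By Proposition 3.2 we may rescale so that $\beta(p)=1$, and then $\rho(p)\le7$. It suffices to show that $\|D^rk^\circ(p)\|\lesssim\gamma\Lambda^{r-1}$.

• *Derivatives with $\tau$ independent of $p$.* Let $Y_\theta$ be either $V_\theta$ or $w^\top u$ with $\|w\|=1$. Fix $r$ unit directions, and write $D_T$ for differentiation in those indexed by $T\subset[r]$. Differentiate $\log\int e^{tY_\theta-\Phi}$ once in $t$, at $t=0$, and $r$ times in $\theta$. This gives

$$D_{[r]}\,\mathbb E_\theta Y_\theta=\sum\operatorname{cum}\big(D_{T_0}Y,\,-d\,D_{T_1}V,\dots,-d\,D_{T_b}V\big).$$

The sum runs over subsets $T_0\subset[r]$ and partitions $\{T_1,\dots,T_b\}$ of the complement.

By (11) and (13), the centered moment norms of $d\,D_{T_i}V$ are $\lesssim\gamma\sqrt d\,\ell^{|T_i|-1}\le\Lambda^{|T_i|}$. There are three kinds of terms.

- If $b=0$, the term is a mean, and it is $\lesssim\gamma\ell^{r-1}$.
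- If $b\ge1$ and $T_0\ne\emptyset$, then (1) and (13) bound it by a constant times $\gamma\ell^{|T_0|-1}\Lambda^{r-|T_0|}$.
- If $T_0=\emptyset$, then (1) and (12) bound it by a constant times $d^{-1/2}\,\gamma\sqrt d\,\ell^{|T_1|-1}\Lambda^{r-|T_1|}$.

Each bound is at most $\gamma\Lambda^{r-1}$. Writing $c(\theta)=\mathbb E_\theta u$, we conclude that at $(p,0)$

$$\|D_\theta^rc\|+\|D_\theta^r\Theta\|\lesssim\gamma\Lambda^{r-1}\qquad(r\ge1).\tag{15}$$

• *Derivatives of the tuning.* Let $\theta(p)=(p,\tau(p))$, where $\tau(p)=\gamma^{-1}\log\beta(p)$. We claim that $\|D^j\theta\|\lesssim\Lambda^{j-1}$. By (9), $\partial_\tau\Theta\ge\gamma/2$. Differentiating $\Theta(\theta(p))=1$ and using (15) proves the claim for $j=1$.

For $j\ge2$, the chain rule expresses $\partial_\tau\Theta\,D^j\tau$ through terms

$$D^b\Theta[D^{j_1}\theta,\dots,D^{j_b}\theta],\qquad b\ge2,\quad j_1+\dots+j_b=j.$$

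By induction each is $\lesssim\gamma\Lambda^{b-1}\Lambda^{j-b}$, which proves the claim.

Finally, apply the chain rule to $k^\circ=c\circ\theta$. Every term of $D^rk^\circ$ is $\lesssim\gamma\Lambda^{b-1}\Lambda^{r-b}=\gamma\Lambda^{r-1}$. ∎

The argument also covers non-affine convex constraints. Non-affine constraints were left for future work in [8].

**Proposition 3.5** *(Convex constraints):* Let $\mathcal X\subset\mathbb R^n$ be open, with any norm on $\mathbb R^n$. Let $c_i:\mathcal X\times\mathbb R^m\to\mathbb R$, $i\in[N]$, be $\mathcal C^\infty$ and convex in $u$. Suppose there are constants $\rho,L>0$ such that, at every $x$:

- some $u$ with $\|u\|\le1$ satisfies $c_i(x,u)\le-\rho$ for all $i$;
- every derivative $h(u)$ of $c_i(x,u)$ in $j$ unit state directions, $1\le j\le r$, satisfies $|h(0)|+\operatorname{Lip}(h)\le L^j\rho^{1-j}$.

Define $u^\circ(x)$ by (3), with $s_i=-c_i$ and $d=m$. Then $u^\circ\in\mathcal C^r(\mathcal X)$, and

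$$c_i(x,u^\circ(x))\le-\rho/7,\qquad \|D^ru^\circ(x)\|\lesssim G_r(m,\ell)\,(L/\rho)^r.$$

*Proof.* The function $Q$ decreases in each argument and the slacks are concave. Hence $J$ is convex, $1/J$ is concave, and (7) holds with "$\ge$". The second hypothesis justifies $r$ differentiations under the integral.

Repeat Proposition 3.2 with $P=I$. The integration by parts can be done along rays from $\bar u$. Tonelli's theorem applies because $\nabla\Phi^\top(u-\bar u)\ge-\Phi(\bar u)$. This gives the margin bound.

At a given $x$, divide the constraints by the constant $\beta(x)$, so that $\rho\le7$. Rescale the state norm so that $L=\rho$. A state derivative of $J$ of order $j$ is then a sum of terms (14) with $a\le j$. The components of their arguments satisfy $|h(0)|+\operatorname{Lip}(h)\le7$. The proofs of Lemma 3.3, with $P'=I$, and of Theorem 3.4 now apply. ∎

If only the first derivative matters and $m\ge\log N$, a convex minimization is enough to reach the optimal order.

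**Proposition 3.6** *(A minimizer with small gain):* The minimizer $k^\dagger(p)$ of $\log J_p(u)+\frac12\|u\|^2$ over $\mathcal K_p$ is a universal formula, and $S_1(k^\dagger)\lesssim\sqrt\ell$.

*Proof.* By (4),

$$0\le D^2\log Q[v,v]\le(\ell+1)Q^2\|v\|_\infty^2.$$

The objective is therefore strongly convex. It diverges at the boundary and at infinity, so $k^\dagger$ is well defined and smooth. Let $u=k^\dagger(p)$, and let $\bar u$ attain $\rho=\rho(p)>0$. Stationarity and concavity of $1/J_p$ give

$$J_p(u)/J_p(\bar u)+u^\top(u-\bar u)\le1.$$

Hence $\|u\|\le2$ and $J_p(u)\le4/\rho$.

Take $|\dot p|\le1$, and set $w=Dk^\dagger[\dot p]$, $v=D_us\,w$ and $\alpha=(D^2\log Q[v,v])^{1/2}$. Differentiate the stationarity condition and pair it with $w$. The Cauchy–Schwarz inequality gives

$$\alpha^2+\|w\|^2\le J_p(u)\big(2\sqrt{\ell+1}\,\alpha+\|w\|\big).$$

Thus $\|w\|\lesssim\sqrt\ell/\rho$. ∎

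**Remark 3.7** *(Comparison with [8]):* The formula $k^*$ of [8] minimizes $\sum_i(\|B_i\|^2+\|u\|^2)/(2s_i)$. Take $m=1$ and the constraints $u<t$, $u<-t$, and $N-2$ copies of $u>-1$, where $|t|\le1/4$. The margin is at least $3/8$. The derivative of $(1+u^2)/(1+u)$ is at most $-1/4$ on the feasible interval. Stationarity therefore places $k^*$ within $O(N^{-1/2})$ of $-|t|$. A second difference at $t=0$ gives $S_2(k^*)\gtrsim\sqrt N$ for large $N$. In contrast, $S_2(k^\circ)\lesssim\log N$. •

## 4. Lower Bounds for Every Formula

Fix $r\ge1$. A *test of strength $T$* is a compact set $\mathcal Q$ of data with the following properties:

- all its points have the same normals $B_i$ and margin at least one;
- every map that is $\mathcal C^r$ near $\mathcal Q$ and satisfies the non-strict inequalities on $\mathcal Q$ has, somewhere on $\mathcal Q$, an $r$-th derivative in the offsets $A_i$ of norm at least $T$.

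Such a test implies $S_r^*\ge T$. If we establish the bound $T$ with margin $\varepsilon$ in place of one, rescaling gives a test of strength $\varepsilon^rT$. Repeating constraints and adding unused inputs preserves the strength.

Our first test forces the output to follow a kink in many coordinates. It uses a standard Kashin-type embedding [20].

**Lemma 4.1** *(A sign matrix):* Let $n=b\nu$, with $b,\nu$ positive integers. There is a matrix $\Sigma$ with entries $\pm1$ and $256\,b\,2^\nu$ rows such that

$$\max_i(\Sigma x)_i\ge\frac{\|x\|_1}{4\sqrt b}\qquad\text{for all }x\in\mathbb R^n.$$

*Proof.* Draw $R=256b$ independent uniform vectors $z_i\in\{\pm1\}^b$. Khintchine's inequality gives $\mathbb E|z_1^\top y|\ge\|y\|/2$. Symmetrization and contraction [21] give

$$\mathbb E\sup_{\|y\|\le1}\Big|\frac1R\sum_i|z_i^\top y|-\mathbb E|z_1^\top y|\Big|\le4\,\mathbb E\Big\|\frac1R\sum_iz_i\Big\|\le4\sqrt{b/R}=\frac14.$$

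Fix a realization with $R^{-1}\sum_i|z_i^\top y|\ge\|y\|/4$ for all $y$. Use the rows $(\eta_1z_i,\dots,\eta_\nu z_i)$, for $i\in[R]$ and $\eta\in\{\pm1\}^\nu$. If $x$ has blocks $x^1,\dots,x^\nu$, the largest entry of $\Sigma x$ is

$$\max_i\sum_c|z_i^\top x^c|\ge\frac14\sum_c\|x^c\|\ge\frac{\|x\|_1}{4\sqrt b}.\qquad∎$$

**Proposition 4.2** *(Cost of many inputs):* There is $n_r$ with the following property. If $n=b\nu\ge n_r$, $m\ge2n$ and $N\ge260\,n2^\nu$, then there is a test of strength $\gtrsim n^{(r-1)/2}\nu^{r/2}$.

*Proof.* Set $\varepsilon=2^{-r-5}/(r+1)$ and $n_r=(r+1)/\varepsilon^2$. Let $\psi(t)=\max\{1-t,0\}$, applied componentwise to vectors. Write the input as $u=(v,w)/(2r\sqrt n)$, with $v,w\in\mathbb R^n$. For a parameter $x$, impose

$$\frac{4\sqrt b}n\big(\Sigma(v-x)\big)_i\le\varepsilon,\qquad -w_j\le\varepsilon,\qquad 1-v_j-w_j\le\varepsilon,\qquad \frac1n\sum_jw_j\le\frac1{r+1}+2\varepsilon,$$

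for all $i$ and $j$. These are at most $260\,n2^\nu$ constraints. Let $x$ range over the compact convex set

$$\mathcal X=\Big\{x\in[0,r]^n:\ \frac1n\sum_j\psi(x_j)\le\frac1{r+1}+\varepsilon\Big\}.$$

The choice $(v,w)=(x,\psi(x))$ shows that the margin is at least $\varepsilon$.

Call $x\in\{0,\dots,r\}^n$ *balanced* if $n^{-1}\sum_j\psi(x_j)$ is within $\varepsilon$ of $1/(r+1)$. Let $(v,w)$ be feasible for a balanced $x$. Lemma 4.1 gives $\|v-x\|_1\le\varepsilon n$. Since $w_j\ge\psi(x_j)-|v_j-x_j|-\varepsilon$, the negative parts of $w_j-\psi(x_j)$ sum to at most $2\varepsilon n$. The signed sum is at most $3\varepsilon n$. Hence

$$\|w-\psi(x)\|_1\le7\varepsilon n.\tag{16}$$

Now let $w(x)$ be the output of a feasible $\mathcal C^r$ map. Call a pair $(x,j)\in\{0,\dots,r\}^n\times[n]$ *bad* if $x$ is unbalanced or $|w_j(x)-\psi(x_j)|>2^{-r-1}$. Chebyshev's inequality, Markov's inequality and (16) bound the fraction of bad pairs by

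$$\frac1{4n\varepsilon^2}+7\varepsilon\,2^{r+1}<\frac1{r+1}.$$

Group the pairs into lines of $r+1$ elements by fixing $j$ and all coordinates except $x_j$. Some line has no bad pair.

On that line, the $r$-th finite difference of $\psi(x_j)$ has absolute value one. That of $w_j$ therefore has absolute value at least $1/2$. The segment containing the line lies in $\mathcal X$, so $|\partial_{x_j}^rw_j|\ge1/2$ somewhere in $\mathcal X$.

The offsets are affine in $x$. Their derivative in $x_j$ has maximum norm $4\sqrt b/n=4/\sqrt{n\nu}$. The $r$-th derivative of $u$ in the offsets thus has norm at least

$$\frac1{4r\sqrt n}\Big(\frac{\sqrt{n\nu}}4\Big)^r.\qquad∎$$

The second test hides each relevant constraint among many parallel ones. It uses distributions with matching low-order moments, a device familiar from statistical lower bounds [22].

**Lemma 4.3** *(Moving an endpoint):* For each integer $K\ge2r+1$ there are probability densities $\omega_\theta$, $\theta\in[-1,1]$, with the following properties. The density $\omega_\theta$ is supported in $[\theta,6]$ and gives mass at least $e^{-C_rK}$ to $[\theta,\theta+1/8]$. It is $\mathcal C^1$ in $\theta$, and for every $\varphi\in\mathcal C^r$,

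$$\Big|\int\varphi\,\partial_\theta\omega_\theta\Big|\le(8/K)^{r-1}\int|\varphi^{(r)}|\,\omega_\theta.\tag{17}$$

*Proof.* Fix a smooth $\zeta$ equal to one on $(-\infty,4]$ and to zero on $[5,\infty)$. Put $F(t)=\max\{t,0\}^K\zeta(t)$, which is $\mathcal C^{r+1}$. On $[4,5]$, both $|F'|$ and $|F^{(r)}|$ are at most $C_r'K^r5^K$. Let $\delta=(6C_r'K^{2r}5^K)^{-1}$ and

$$\omega_\theta(t)=\tfrac13\mathbf 1_{[3,6]}(t)+\delta F^{(r)}(t-\theta).$$

This function integrates to one and has the stated support.

If $t-\theta\in[4,5]$, then $\omega_\theta(t)\ge1/6$ and $\delta|F'(t-\theta)|\le K^{-r}/6$. On $[0,4]$, direct differentiation gives $0\le F'\le(8/K)^{r-1}F^{(r)}$. So $\omega_\theta\ge0$, and everywhere

$$\delta|F'(t-\theta)|\le(8/K)^{r-1}\omega_\theta(t).$$

After $r$ integrations by parts, the left side of (17) equals $\delta|\int\varphi^{(r)}(t)F'(t-\theta)\,dt|$. This proves (17). Finally, the mass of $[\theta,\theta+1/8]$ is $\delta F^{(r-1)}(1/8)\ge\delta8^{-K}$. ∎

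**Proposition 4.4** *(Cost of many constraints):* There is $\kappa_r$ with the following property. If $K\ge2r+1$, $1\le n\le\min\{m,K\}$ and $N\ge e^{\kappa_rK}$, then there is a test of strength $\gtrsim\sqrt n\,K^{r-1}$.

*Proof.* Write $u=v/\sqrt n$, and let $R=\lceil(n+4)e^{C_rK}\rceil$. Impose

$$\sigma^\top v/n\le\xi_{\sigma,i}+1/8,\qquad \sigma\in\{\pm1\}^n,\quad i\in[R].$$

There are $2^nR\le e^{\kappa_rK}$ constraints, for a suitable $\kappa_r$. Let $\mathcal Q$ consist of those $\xi$ for which some $x\in[-1,1]^n$ satisfies $\sigma^\top x/n\le\xi_{\sigma,i}\le6$ for all $\sigma,i$. The choice $v=x$ gives margin at least $1/8$.

Let $v(\xi)$ be a feasible $\mathcal C^r$ map, and put $T=\max_{\mathcal Q}\|D_\xi^ru\|$. Given $x$, draw the $\xi_{\sigma,i}$ independently with densities $\omega_{\sigma^\top x/n}$, and set $\bar v(x)=\mathbb Ev(\xi)$. Feasibility implies

$$\frac{\|v-x\|_1}n\le\frac18+\max_\sigma\min_i\Big(\xi_{\sigma,i}-\frac{\sigma^\top x}n\Big).$$

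The last term is at most $7$. It exceeds $1/8$ with probability at most $2^ne^{-n-4}<1/28$. Hence $\|\bar v(x)-x\|_1\le n/2$.

At every vertex of the cube we thus have $x^\top\bar v(x)\ge n/2$. Averaging over vertices gives an index $j$ and an edge in direction $j$ along which $\bar v_j$ increases by at least one. So $\partial_{x_j}\bar v_j\ge1/2$ at some point. On the other hand, differentiate the product density and apply (17) to each factor:

$$|\partial_{x_j}\bar v_j|\le\frac1n\Big(\frac8K\Big)^{r-1}\mathbb E\sum_{\sigma,i}\big|\partial^r_{\xi_{\sigma,i}}v_j\big|.\tag{18}$$

Every scalar $r$-linear form $W$ on a space with the maximum norm satisfies the classical inequality $\sum_a|W(e_a,\dots,e_a)|\le\|W\|$. To see this, take independent random sign vectors $\eta^1,\dots,\eta^{r-1}$ and set

$$\eta^r_a=\operatorname{sign}W(e_a,\dots,e_a)\prod_{c<r}\eta^c_a.$$

The diagonal sum then equals $\mathbb EW(\eta^1,\dots,\eta^r)$.

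The sum in (18) is therefore at most $\sqrt n\,T$. We conclude that $T\ge\frac12\sqrt n\,(K/8)^{r-1}$. ∎

**Theorem 4.5** *(Lower bound with constant normals):* There is $N_r$ such that, for $N\ge N_r$ and every $m$, there is a test of strength $\gtrsim G_r(d,\lambda)$. If $r=1$ or $N\ge m^2$, there is one of strength $\gtrsim G_r(d,\ell)$.

*Proof.* Take $N_r=e^{\kappa_r(2r+1)}$. Apply Proposition 4.4 with $K=\lfloor(\log N)/\kappa_r\rfloor$ and $n=\min\{m,K\}$. This gives strength

$$\gtrsim\sqrt{\min\{d,\ell\}}\;\ell^{r-1},$$

which settles $r=1$. Since $\lambda\le\ell$, it also proves the first assertion when $d\le1040\,n_r\lambda$.

For larger $d$, set $\nu=\lfloor\lambda\rfloor$, $b=\lfloor d/(520\nu)\rfloor$ and $n=b\nu$. Then $n_r\le d/1040\le n\le d/520$ and $2^\nu\le2N/d$. Proposition 4.2 applies and gives strength $\gtrsim d^{(r-1)/2}\lambda^{r/2}=G_r(d,\lambda)$.

If $N\ge m^2$, then $\lambda\ge\ell/2$, so $G_r(d,\lambda)\ge2^{-r}G_r(d,\ell)$. ∎

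*Proof of Theorem 2.2.* Theorems 3.4 and 4.5 leave only the lower bound for $N<N_r$. In that case $G_r(d,\ell)\lesssim1$, so it suffices to prove $S_r(k)\gtrsim1$ for every formula $k$. We may assume $S_r(k)<\infty$.

Use $N$ copies of the constraint $A+Bu_1<0$, and let $y(A,B)$ be the first component of $k$. The margin is $|B|-A$. It is at least $1/2$ on the polygonal path $\Pi$ through $(1/2,-1)$, $(-1,0)$ and $(1/2,1)$. Thus $\|D^ry(tp)\|\le(2/t)^rS_r(k)$ for $p\in\Pi$ and $t>0$. Integrating along rays, successively for $j=r-1,\dots,1$, gives

$$\limsup_{t\downarrow0}\ \max_{p\in\Pi}\ t^j\|D^jy(tp)\|\lesssim S_r(k).$$

Feasibility forces $y>1/2$ at one end of $t\Pi$ and $y<-1/2$ at the other. This path has length $O(t)$, so the bound on the first derivative gives $1\lesssim S_r(k)$. ∎

**Remark 4.6** *(Controllers designed for one system):* Regard the offsets in a test as the state, with the maximum norm. Theorem 4.5 then bounds the derivatives of every admissible $\mathcal C^r$ feedback for that particular problem, even one designed with full knowledge of the constraints. The tests do not need extremely small margins. The ratio $\rho(p)/|p|$ is $\gtrsim d^{-1/2}$ in Proposition 4.2 and $\gtrsim1$ in Proposition 4.4. •

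## 5. Consequences for Neural Networks

The results above quantify the tension between smoothness and hard constraints raised in [8].

**Corollary 5.1** *(Smooth hard-constrained networks):* Fix $r\ge1$ and $\rho_0>0$.

1. Fix a non-polynomial $\mathcal C^\infty$ activation, such as SiLU, and a compact set $\mathcal Q$ of data with margin at least $\rho_0$. Some network with one hidden layer satisfies all constraints strictly on $\mathcal Q$. Its derivatives of each order $1\le j\le r$ are $\lesssim G_j(d,\ell)\rho_0^{-j}$ there.
2. If $N\ge N_r$, there is such a set $\mathcal Q$ on which every $\mathcal C^r$ network that satisfies the constraints has an $r$-th derivative $\gtrsim G_r(d,\lambda)\rho_0^{-r}$. This holds for any width, depth and training method. If $r=1$ or $N\ge m^2$, then $\lambda$ can be replaced by $\ell$.

*Proof.* Networks with one hidden layer and such an activation approximate any smooth function uniformly on compact sets, together with its derivatives up to order $r$ [23, Theorem 4.1]. Apply this to $k^\circ$ multiplied by a cutoff that is supported in $\mathcal P$ and equals one near $\mathcal Q$. The slacks of $k^\circ$ are at least $\rho_0/7$ on $\mathcal Q$, so a close enough approximation is feasible. Theorem 3.4 gives the derivative bounds. For item 2, multiply the test of Theorem 4.5 by $\rho_0$. ∎

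## 6. Conclusions, Limitations, and Future Work

We have determined the least worst-case size of the derivatives of a universal formula. The answer is exact up to constants for the first derivative, and for all orders when $N\ge m^2$. In these cases the single formula (3) is optimal.

For $r\ge2$ and $N<m^2$, a gap of at most a constant times $(1+\log N)^{r/2}$ remains. Our bounds are worst-case, and structured problems may admit much smoother controllers. Evaluating (3) requires integrating a log-concave density in at most $\min\{m,N\}$ dimensions and solving a scalar equation. We make no claim about doing this in real time, and Corollary 5.1 does not bound the size of the network. Future work includes closing the logarithmic gap and attaining the higher-order bounds at the cost of a single convex minimization.

## References

[1] E. D. Sontag. A "universal" construction of Artstein's theorem on nonlinear stabilization. *Systems & Control Letters*, 13:117–123, 1989.

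[2] Z. Artstein. Stabilization with relaxed controls. *Nonlinear Analysis*, 7:1163–1173, 1983.

[3] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada. Control barrier function based quadratic programs for safety critical systems. *IEEE Trans. Automatic Control*, 62:3861–3876, 2017.

[4] P. Mestres, A. Allibhoy, and J. Cortés. Regularity properties of optimization-based controllers. *European Journal of Control*, 81:101098, 2025.

[5] A. J. Taylor, P. Ong, T. G. Molnar, and A. D. Ames. Safe backstepping with control barrier functions. *IEEE Conf. on Decision and Control*, 2022.

[6] P. Ong and J. Cortés. Universal formula for smooth safe stabilization. *IEEE Conf. on Decision and Control*, 2019.

[7] P. Ong, M. H. Cohen, A. D. Ames, and J. Cortés. Construction of universal safe stabilizing formulas with weighted centroid methodology. arXiv:2611.29089, 2026.

[8] P. Mestres, J. Cortés, and E. D. Sontag. Universal formulas for safe control and their neural network approximations. *Systems & Control Letters*, 215:106480, 2026. arXiv:2505.24744.

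[9] Y. Min and N. Azizan. Hard-constrained neural networks with universal approximation guarantees. arXiv:2410.10807.

[10] Y. Zhao, J. Lee, J. Jeon, and S. Z. Yong. CAffNet: Hard constraint-affine neural networks. arXiv:2605.24437, 2026.

[11] K. Przesławski and D. Yost. Continuity properties of selectors and Michael's theorem. *Michigan Mathematical Journal*, 36:113–134, 1989.

[12] V. Bentkus. Smooth approximations of the norm and differentiable functions with bounded support in Banach space $l_\infty^k$. *Lithuanian Mathematical Journal*, 30:223–230, 1990.

[13] J. C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. *Journal of Differential Geometry*, 8:135–152, 1973.

[14] A. S. Nemirovskii and S. M. Semenov. On polynomial approximation of functions on Hilbert space. *Mathematics of the USSR-Sbornik*, 21:255–277, 1973.

[15] Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 103:127–152, 2005.

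[16] A. T. Kalai and S. Vempala. Simulated annealing for convex optimization. *Mathematics of Operations Research*, 31:253–266, 2006.

[17] S. Bubeck and R. Eldan. The entropic barrier: exponential families, log-concave geometry, and self-concordance. *Mathematics of Operations Research*, 44:264–276, 2019.

[18] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 22:366–389, 1976.

[19] S. G. Bobkov and M. Ledoux. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geometric and Functional Analysis*, 10:1028–1052, 2000.

[20] B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Mathematics of the USSR-Izvestiya*, 11:317–333, 1977.

[21] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[22] O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113:221–253, 1999.

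[23] A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica*, 8:143–195, 1999.
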